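# How Much Topology Does a Manifold-Based Defense Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A manifold-based defense projects its input onto the range of a generative model, usually by running several searches in the latent space and keeping the best result. Topological mismatch between the latent space and the data is known to cause failures, but these can be confined to a set of arbitrarily small probability. We show that in high dimension this set comes close to almost every data point, and we determine how close.

Suppose that the data lie on a torus, the generator stays near it, the latent space misses $\Delta$ independent loops, and the defense runs $r$ continuous searches. Then the best possible robust radius is $\Theta(r/\sqrt\Delta)$. For larger perturbation sizes $\varepsilon$, the best possible projection error is $\Theta\big((\varepsilon\sqrt\Delta/r)^{1/2}\big)$. The lower bounds on the error require no Lipschitz assumption and hold even for a generator that reproduces the data distribution exactly. We prove corresponding sharp laws for products of other closed manifolds, using a new waist inequality and a matching hierarchical construction. For an arbitrary closed data manifold, we find the exact order of the optimal adversarial risk as $\varepsilon\to0$.

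## 1 Introduction

Classifiers built from neural networks can be misled by small perturbations of their inputs. One family of defenses tries to remove the perturbation by moving the input back to the data manifold. Since this manifold is unknown, the range of a generative model stands in for it. The method is called Invert-and-Classify (INC) (Ilyas et al., 2017; Samangouei et al., 2018).

Jang, Jha and Jha (2020) argued that the generative model in such a defense should reflect the topology of the data. They observed two kinds of failure in planar experiments: a search may end far from its input, or it may leave the manifold. Their remedy uses one latent Gaussian and one search for each class. They also noticed that the resulting model misses the loops inside a class.

Their analysis, like later work on autoencoders, concerns the existence of a bad point. This does not yet make topology a security problem. Indeed, Kvalheim and Sontag (2024) proved that the bad points of an autoencoder can be confined to a set of arbitrarily small measure. We therefore ask:

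> How much robustness, at typical data points, does a manifold-based defense lose for the topology that it ignores?

We answer this question with matching upper and lower bounds. In particular, getting the number of classes right is far from enough. If a class has many independent loops, then almost every data point is a vanishing distance away from an input that defeats all the searches at once.

**Contributions and Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states four theorems.

- Theorem 1, the main result, determines the tradeoff among perturbation size, missing Betti numbers, number of searches and projection error on product manifolds.
- Theorem 2 is the waist inequality behind it.
- Theorem 3 gives the exact risk exponent on every closed manifold.
- Theorem 4 shows that a reversible model that covers a closed manifold from contractible latent pieces has an off-manifold fixed point next to every data point.

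Section 5 derives consequences for INC, including misclassification and an exponential lower bound on the number of Lipschitz searches. The proofs of the theorems are in Appendix C.

## 2 Related work

### 2.1 Topology and generative models

Disconnected data force a tradeoff between the accuracy and the Lipschitz constant of a generator (Tanielian et al., 2020; Salmona et al., 2022). For reversible models, a topological mismatch forces the bi-Lipschitz constant to diverge (Cornish et al., 2020). Obstructions to continuous autoencoding were studied by de Haan and Falorsi (2018), Batson et al. (2021), and Kvalheim and Sontag (2024). Models with several charts are designed to avoid them (Schonsheck et al., 2019; Paluzo-Hidalgo and Ike, 2026). These works do not determine the distance from typical data to the failure set.

Concentration of measure puts typical points near a decision boundary or an error set of non-negligible measure (Fawzi et al., 2018; Mahloujifar et al., 2019). That argument does not apply here, because the failure set may have arbitrarily small measure.

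### 2.2 Category, waists and foams

Counting the continuous branches of an algorithm with cup products goes back to Schwarz (1966), Smale (1987) and Farber (2003). For contractible latent spaces, the exponent in Theorem 3 is the categorical sequence of Nendorf, Scoville and Strom (2006).

Classical waist inequalities bound the size of one fiber of a map (Gromov, 2003; Akopyan et al., 2016). Theorem 2 concerns a set that carries many homology classes at once, and its distance scale shrinks as their number grows.

The closest geometric results are the "spherical cubes" of Kindler, O'Donnell, Rao and Wigderson (2008) and of Alon and Klartag (2008), which build on Raz (2008). They show that a surface cutting every non-contractible loop of the $k$-torus can have area $O(\sqrt k)$, and that this is optimal. The case of Theorem 1 with a torus, a contractible latent space and $r=s=1$ is essentially a neighborhood version of that result. Lemma 4 adapts their construction, including its use of correlated sampling (Holenstein, 2007). Lemma 6 uses a covering trick of Ostrand (1965). To our knowledge, the sharp dependence on the number of searches, the error, the Betti deficit and the dimension of the holes is new.

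## 3 Background

### 3.1 Requirements

We treat one class at a time. Its data follow a distribution $\mu$ on a connected smooth manifold $M\subset\mathbb R^n$ of positive dimension. The manifold is closed, that is, compact and without boundary. Distances are Euclidean, and densities refer to normalized volume.

Let $\tau$ be the reach of $M$. On the tube $T=\{y:\operatorname{dist}(y,M)<\tau\}$, the nearest-point projection $\Pi:T\to M$ is well defined and smooth. This projection is the ideal INC.

### 3.2 Generative models

A *generator* is a continuous map $G:Z\to\mathbb R^n$ on a nonempty metrizable space $Z$. Here $Z$ is the set of latent vectors that the defense may use, such as $\mathbb R^m$ or a superlevel set of the latent density.

We call $G$ *faithful* if $G(Z)\subset T$. This expresses the premise of a manifold-based defense. It holds whenever the latent distribution has full support in $Z$ and the generated distribution is supported in a compact subset of $T$.

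### 3.3 Invert-and-Classify with several searches

A *search* is a continuous map $E:T\to Z$. A neural encoder is a search. So is any fixed number of steps of gradient descent or Adam on a $C^1$ objective, once the random seed is fixed.

A defense with searches $E_1,\dots,E_r$ returns one of the candidates $G(E_a(\hat x))$.

**Definition 1 (Adversarial projection error).** For $x\in M$ and $\varepsilon>0$, let
$$
\operatorname{err}_\varepsilon(x)=\sup_{\hat x\in T,\ \|\hat x-x\|\le\varepsilon}\ \min_{1\le a\le r}\ \|G(E_a(\hat x))-\Pi(\hat x)\|.
$$

Lower bounds on this quantity apply to every rule for choosing a candidate. The usual rule chooses the candidate nearest to $\hat x$, and its error is at most $\operatorname{err}_\varepsilon(x)+2\varepsilon$. If $G(Z)\subset M$ and $\operatorname{err}_\varepsilon(x)=0$, this rule returns exactly $\Pi(\hat x)$.

## 4 Topological limits of manifold-based defenses

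### 4.1 Measuring the mismatch

For the main theorem, the data have $k$ factors of variation, such as joint angles or the orientations of $k$ objects. Thus $M=X^k\subset\mathbb R^n$, where $X$ is a closed connected submanifold of a Euclidean space, with dimension $d_X\ge1$ and reach $\tau$. In this setting we take $T$ to be the product of the tubes of the factors. This is larger than the tube of $M$, so faithfulness becomes a weaker requirement.

Let $j\ge1$ be the least integer with $\pi_j(X)\ne0$. We assume $H_j(X;\mathbb Z)\neq0$, which excludes only manifolds with a nontrivial perfect fundamental group. Fix a prime field $\mathbb F$ for which $\beta=\dim H^j(X;\mathbb F)>0$. All cohomology groups and Betti numbers $b_j$ are taken over $\mathbb F$. By the Künneth formula,
$$
H^j(M)=\bigoplus_{i=1}^k H^j(X).
$$

The factors need not be independent. We call $\mu$ *$B$-regular* if it has a density and the conditional density of each factor, given the others, lies in $[1/B,B]$.

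**Definition 2 (Deficit).** For a faithful generator $G$, the *deficit* of a search $E$ is the dimension of the kernel of $(\Pi\circ G\circ E|_M)^*$ on $H^j(M)$.

If $E(M)$ lies in the path component $Z_0$ of $Z$, this map factors through $H^j(Z_0)$. Hence
$$
\text{deficit}\ \ge\ b_j(M)-b_j(Z_0).
$$
In particular, the deficit has its largest value $\beta k$ when the path components of $Z$ are contractible. The same holds for any $Z$ if the search moves continuously through $Z$ from a starting point that does not depend on the input. A small deficit therefore requires both a suitable latent space and a suitable initialization.

**Definition 3 (Search demand).** For $0<w\le1$, put
$$
R(w)=\int_0^1\max(t,w)^{1-j}\,dt.
$$
Given $\Delta\ge1$ and $0<\varepsilon\le\sqrt\Delta$, let $w\in(0,1]$ be the unique solution of $w^4/R(w)=\varepsilon^2/\Delta$. The *search demand* is
$$
N=N(\varepsilon,\Delta)=\frac{\varepsilon^2}{w^2}=\frac{\Delta w^2}{R(w)}. \tag{1}
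$$

Since $R\ge1$, we have $N\le\Delta$. Moreover, $R(w)=1$ for $j=1$, $R(w)=1+\log(1/w)$ for $j=2$, and $R(w)\asymp w^{2-j}$ for $j\ge3$. This gives the following orders of magnitude.

| Dimension of the holes | $N(\varepsilon,\Delta)$ | Radius at which $N=r$, for $r\le\Delta$ |
|---|---|---|
| $j=1$ | $\varepsilon\sqrt\Delta$ | $r/\sqrt\Delta$ |
| $j=2$ | $\varepsilon\sqrt{\Delta/\log(e\Delta/\varepsilon^2)}$ | $r\sqrt{\log(e\Delta/r)/\Delta}$ |
| $j\ge3$ | $(\Delta\varepsilon^j)^{2/(j+2)}$ | $\sqrt r\,(r/\Delta)^{1/j}$ |

### 4.2 Main theorem

In Theorems 1 and 2, the positive constants $c,C$ depend only on $X$, $\mathbb F$ and $B$. They do not depend on $k$ or on the defense.

**Theorem 1.** Let $M=X^k$. Let $r,s,\Delta$ be positive integers, let $0<\varepsilon\le\sqrt\Delta$, and write $N=N(\varepsilon,\Delta)$.

- **(Attack)** Suppose $\mu$ is $B$-regular. For every faithful generator and every $r$ searches, each of deficit at least $\Delta$,
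$$
\mu\{\operatorname{err}_\varepsilon<\tau\sqrt s\}\le\exp(Crs-cN).
$$
The adversarial inputs can be taken on $M$ itself.

- **(Defense)** Suppose $\Delta=\beta k'$ with $1\le k'\le k$, and let $\mu$ be arbitrary. There are a generator $X^{k-k'}\times\mathbb R^{n+1}\to M$ and $r$ searches of deficit $\Delta$ such that
$$
\mu\{\operatorname{err}_\varepsilon>\operatorname{diam}(X)\sqrt{s-1}\}\le C\min\{N,\exp(CN-crs)\}.
$$

For $s=1$, the theorem says that order $\lceil N\rceil$ searches are necessary and sufficient for exact projection around most data points. The last column of the table is therefore the optimal robust radius. With no deficit there is no obstruction: take $Z=M$, $G=\mathrm{id}$ and $E_1=\Pi$.

The attack rests on the following geometric inequality.

**Theorem 2 (Waist inequality).** Let $\mu$ be $B$-regular on $M=X^k$. Let $V_1,\dots,V_m\subset H^j(M)$ be subspaces of dimension at least $\Delta\ge1$. Let $S\subset M$ be closed, and suppose that every product $v_1\smile\cdots\smile v_m$ with $v_\ell\in V_\ell$ restricts to zero on $M\setminus S$. Then, for $0<\varepsilon\le\sqrt\Delta$,
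$$
\mu\{x:\operatorname{dist}(x,S)>\varepsilon\}\le\exp\big(Cm-cN(\varepsilon,\Delta)\big).
$$

For example, a closed subset of the $k$-torus that meets every homologically nontrivial $m$-cycle, where $m\le k$, is within distance $O(m/\sqrt k)$ of 99% of the torus.

### 4.3 Arbitrary data manifolds

We now drop the product structure. Fix any $M$ as in Section 3.1 and a smooth triangulation of it, with skeleta $M^{(i)}$.

**Definition 4 (Awareness index).** Let $G$ be faithful. An open set $U\subset M$ is *liftable* if there is a continuous $e:M\to Z$ such that $\Pi\circ G\circ e|_U$ is homotopic to the inclusion $U\to M$. Let $\sigma(G,r)$ be the least $i$ such that $M^{(i)}$ cannot be covered by $r$ liftable sets. If there is no such $i$, put $\sigma(G,r)=\infty$.

A *padding* of $G$ is a map $Z\times\mathbb R^{n+1}\to M$ homotopic to $(z,u)\mapsto\Pi(G(z))$. Padding adds Euclidean latent coordinates and leaves $\sigma$ unchanged.

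**Theorem 3.** Suppose the density of $\mu$ lies in $[1/B,B]$. Let $G$ be faithful, let $\sigma=\sigma(G,r)<\infty$, and let $0<\varepsilon\le1$.

- Every choice of $r$ searches has $\mu\{\operatorname{err}_\varepsilon\ge\tau\}\ge c\,\varepsilon^\sigma$.
- Some padding of $G$, with $r$ searches, has $\mu\{\operatorname{err}_\varepsilon>0\}\le C\varepsilon^\sigma$.

The constants depend only on the triangulated manifold and on $B$. If $\sigma(G,r)=\infty$, some padding with $r$ searches has zero error everywhere.

### 4.4 Application to reversible generative models

An unfaithful generator can avoid these search failures by filling the holes of $M$. The next theorem gives the cost of doing so.

**Theorem 4.** Let $M$ be as in Section 3.1, and let $G$ be any generator whose latent space has contractible path components. Let $0<\varepsilon<\tau$. Suppose some continuous $e:M\to Z$ satisfies $\|G(e(y))-y\|<\varepsilon$ for all $y\in M$. Then, for every $x\in M$, there is $\hat x\in G(Z)$ with
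$$
\Pi(\hat x)=x,\qquad \|\hat x-x\|=\varepsilon.
$$

If $G$ is a homeomorphism onto its image and $M\subset G(Z)$, we may take $e=G^{-1}$ for every $\varepsilon<\tau$. Every data point then has normal perturbations of all sizes below $\tau$ that exact projection onto $G(Z)$ leaves unchanged. This is so even when the number of latent components is correct.

## 5 Consequences for INC

We apply Theorems 1 and 2 to four questions. Throughout, $\mu$ is $B$-regular on $X^k$ and $0<\varepsilon\le\sqrt\Delta$.

**(Q1) How large is the projection error?**

**Corollary 1.** Let $\Delta=\beta k'$ with $1\le k'\le k$. Consider faithful defenses with $r$ searches of deficit at least $\Delta$. If $N\ge Cr$, all of them have $\operatorname{err}_\varepsilon\ge c\sqrt{N/r}$ on 99% of the data. For every $N$, one of them has $\operatorname{err}_\varepsilon\le C\sqrt{N/r}$ on 99% of the data, and its error there is zero if $N\le cr$.

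*Proof.* Use the attack with $s=\lfloor c_0N/r\rfloor$, for a small constant $c_0$. Use the defense with $s=\lceil C_0N/r\rceil$, for a large constant $C_0$. In the defense bound, the first term of the minimum handles small $N$, and the second handles all other $N$. ∎

On a $k$-torus with a Gaussian latent space, a faithful defense with a fixed number of searches can thus be made to turn a perturbation of constant size into an error of order at least $k^{1/4}$.

**(Q2) Does this cause misclassification?** Consider the classes
$$
M_1=(S^1)^k\times\{0\},\qquad M_2=[-1,1]^{2k}\times\{\delta\}.
$$
The ideal INC is robust to all perturbations smaller than $\delta/2$. Consider instead a class-aware INC that returns the class of the nearest candidate. Suppose it projects exactly onto the convex set $M_2$, and runs $r$ searches with any generator $\mathbb R^m\to M_1$.

**Corollary 2.** If $k\ge Cr(1+\delta^2)$, then 99% of class 1 can be misclassified by perturbations of size at most $Cr(1+\delta^2)/\sqrt k$.

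*Proof.* Apply the attack with $\tau=1$, $\Delta=k$ and $s=\lfloor\delta^2\rfloor+1$. At the adversarial input, which lies in $M_1$, all candidates of class 1 are farther than $\delta$. The candidate of class 2 is at distance exactly $\delta$. ∎

**(Q3) Do secret random seeds help?** If the searches are well conditioned, the defense already fails on clean data.

**Corollary 3.** Let $G$ be faithful. Draw $r$ searches at random, independently of $x\sim\mu$. Suppose each has deficit at least $\Delta$ and each $G\circ E_a$ is $L$-Lipschitz on $M$. Put $\varepsilon_L=\min\{1,\tau/(2L+2)\}$. Then
$$
\Pr\Big[\min_a\|G(E_a(x))-x\|<\tau/2\Big]\le Cr\,e^{-cN(\varepsilon_L,\Delta)}.
$$
For $j=1$, success with probability $1/2$ requires $r\ge c\exp\big(c\sqrt\Delta/(L+1)\big)$.

*Proof.* Fix the seeds and apply the attack to each search separately, with $r=s=1$. If a search has error at least $\tau$ at a point of $M$ within $\varepsilon_L$ of $x$, then it has error at least $\tau/2$ at $x$. Take a union bound and average over the seeds. ∎

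**(Q4) What if the generator is not faithful?** The two failures observed by Jang et al. cannot both be avoided. Define a *run* to be a continuous map $z:M\times[0,1]\to Z$ with $z(\cdot,0)$ constant.

**Corollary 4.** Take any generator and any $r$ runs, and put $\Delta=\beta k$. Outside a set of measure at most $\exp(Cr-cN)$, every $x$ is within $\varepsilon$ of a point $y\in M$ at which every path $t\mapsto G(z_a(y,t))$ either leaves $T$ or ends at distance at least $\tau$ from $y$.

*Proof.* Let $U_a$ be the open set of inputs at which run $a$ does neither. Follow the segment from $y$ to the end of its path, follow the path backwards, and apply $\Pi$. This contracts $U_a$ in $M$. By (F2) in Appendix A, all $r$-fold products of classes in $H^j(M)$ vanish on $\bigcup_aU_a$. Apply Theorem 2 to the complement. ∎

## 6 Conclusion

Topological obstructions can have negligible probability and still determine the robustness of a defense. On product manifolds, the missing Betti numbers fix the optimal robust radius and the optimal projection error up to constants. On every closed manifold, a homotopy invariant of the generator fixes the exponent of the risk. These results support the thesis of Jang et al. and show that the topology inside each class matters as well as the number of classes.

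## Appendix A. Mathematical background

Let $Y$ be a closed connected smooth submanifold of a Euclidean space, with a smooth triangulation. An open subset is *categorical* if its inclusion into $Y$ is null-homotopic. We use the following standard facts. See Cornea et al. (2003) for (F1) and (F2), and Hu (1965) for (F3).

**(F1) Categorical sets.** Disjoint unions and finite products of categorical sets are categorical. The skeleton $Y^{(i)}$ can be covered by $i+1$ categorical sets. If the inclusion of an open set is homotopic to a map into a categorical set, then that open set is categorical. By composing homotopies, the last statement also holds for liftable sets.

**(F2) Cup products.** If classes $v_1,\dots,v_m$ vanish on open sets $U_1,\dots,U_m$ respectively, then their product vanishes on $U_1\cup\dots\cup U_m$.

**(F3) Borsuk's homotopy extension theorem.** Let $A$ be closed in a metrizable space $W$, and let $f:W\to Y$ be continuous. Every homotopy starting at $f|_A$ extends to a homotopy starting at $f$.

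**(F4) Dual complexes.** For $1\le i\le\dim Y$, let $D_i$ be the subcomplex of the barycentric subdivision spanned by the barycenters of simplices of dimension at least $i$. It has codimension $i$, so its $t$-neighborhood has volume at most $Ct^i$. Its complement deformation retracts onto $Y^{(i-1)}$.

**(F5) Random deformations.** Let $g_\theta(y)$ be the point of $Y$ nearest to $y+\theta$, where $\theta$ is uniform in the ambient ball whose radius is half the reach. Each $g_\theta$ is homotopic to the identity, and its first two derivatives are bounded uniformly in $\theta$. By the tube formula, the law of $g_\theta(y)$ has density at most $C$, uniformly in $y$.

For $X$ and $j$ as in Section 4.1, the Hurewicz map $\pi_j(X)\to H_j(X;\mathbb Z)$ is onto, and $H^j(X)=\operatorname{Hom}(H_j(X;\mathbb Z),\mathbb F)$. We can therefore fix a finite family $\Gamma$ of smooth maps $S^j\to X$ such that each nonzero class in $H^j(X)$ has nonzero pullback under some $\gamma\in\Gamma$.

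## Appendix B. Examples

Angles ($X=S^1$) and rotations ($X=SO(3)$, with $\mathbb F=\mathbb F_2$) have $j=1$. Directions in space ($X=S^2$) have $j=2$. Unit quaternions ($X=S^3$) have $j=3$. In each case $\beta=1$, so a Gaussian latent space has deficit $k$.

If $Z$ has contractible path components, the liftable sets are exactly the categorical sets. Facts (F1) and (F2) then give $\sigma(G,r)=r$ for $r\le\dim M$ when $M$ is a torus or $SO(3)$. Each additional search improves the optimal risk by one power of $\varepsilon$. For $M=S^d$, we have $\sigma(G,1)=d$ and $\sigma(G,2)=\infty$.

## Appendix C. Proofs

The constants $c,C$ may change from line to line.

### C.1 Proof of Theorem 2

We start from a weight that equals $1$ far from $S$ and is exponentially small on $S$. We minimize it over one sphere at a time, each in a different factor, and show that each step loses only a constant fraction of its integral. After $m$ steps, topology forces the minimum to be attained on $S$.

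The first lemma handles one step.

**Lemma 1.** Let $0<\alpha,w\le1$. Let $h:X\to\mathbb R$ be Lipschitz, and suppose that it is a supremum of constants and of functions
$$
x\mapsto\lambda-\alpha w^{-2}\|x-y\|^2,\qquad \lambda\in\mathbb R,\ y\in X. \tag{2}
$$
Put $f=e^{-h/2}$. If the probability measure $\nu$ has density in $[1/B,B]$ and $\gamma\in\Gamma$, then
$$
\int f^2d\nu\le C_1\,\mathbb E_\theta\min_{u\in S^j}f(g_\theta(\gamma(u)))^2+C_1R(w)\int\|\nabla f\|^2d\nu,
$$
where $C_1\ge1$ does not depend on $\alpha$, $w$ or $h$.

*Proof.* Fix $\theta$. Put $F=f\circ g_\theta\circ\gamma$, and let $u_0$ minimize $F$. Let $u(t)$ be a unit-speed great circle with $u(0)=u_0$, and put $H(t)=h(g_\theta(\gamma(u(t))))$.

By (F5), each function (2) has second derivative at least $-C/w^2$ along this curve. Hence $H(t)+Ct^2/(2w^2)$ is convex, and
$$
H(w)+H(-w)\ge2H(0)-C.
$$
Since $H$ is largest at $0$, we obtain $H(w)\ge H(0)-C$. Thus $F\le C\min F$ on the geodesic sphere of radius $w$ around $u_0$.

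Let $\bar F(t)$ be the mean of $F$ on the geodesic sphere of radius $t$. For $1\le t\le2$, Cauchy–Schwarz in polar coordinates gives
$$
|\bar F(t)-\bar F(w)|^2
\le\int_w^2(\sin v)^{1-j}dv\int_w^2|\bar F'(v)|^2(\sin v)^{j-1}dv
\le CR(w)\int_{S^j}\|\nabla F\|^2.
$$
By the Poincaré inequality, the mean of $F$ on $S^j$ differs from its mean on the annulus $1\le t\le2$ by at most $C\|\nabla F\|_2$. Therefore
$$
\int_{S^j}F\le C\min F+C\sqrt{R(w)}\,\|\nabla F\|_2.
$$

Now average over $\theta$. For uniform $u$, the law $\kappa$ of $g_\theta(\gamma(u))$ has bounded density. In particular, $f$ is almost surely differentiable at this point, and the chain rule applies. We obtain
$$
\int f\,d\kappa\le C\,\mathbb E_\theta\min F+C\sqrt{R(w)}\,\|\nabla f\|_{L^2(X)}.
$$
Both $\kappa$ and $\nu$ have bounded densities, so the Poincaré inequality on $X$ gives
$$
\|f\|_{L^2(\nu)}\le\int f\,d\kappa+C\|\nabla f\|_{L^2(X)}.
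$$
Combine the last two inequalities and square. Jensen's inequality and the lower bound on the density of $\nu$ finish the proof. ∎

*Proof of Theorem 2.* If $m>\Delta/(2\beta)$, then $N\le\Delta<2\beta m$ and the claim is trivial. Assume $m\le\Delta/(2\beta)$.

Take $w$ from Definition 3, and fix $\alpha\in(0,1]$ with $2C_1\beta\alpha^2\le1/2$. Define
$$
h_0(x)=\alpha w^{-2}\big(\varepsilon^2-\operatorname{dist}(x,S)^2\big)_+,
$$
with $h_0=0$ if $S$ is empty. This function has two properties:

1. It is $2\alpha\varepsilon/w^2$-Lipschitz.
2. As a function of any one factor, it is a supremum of constants and functions of the form (2).

We will choose distinct factors $i_1,\dots,i_m$, maps $\gamma_\ell:S^j\to X$, and classes $v_\ell\in V_\ell$. Given the choices at step $\ell$, we set
$$
h_\ell(x)=\max_{u\in S^j}h_{\ell-1}\big(x\text{ with }x_{i_\ell}\text{ replaced by }\gamma_\ell(u)\big).
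$$
This operation preserves both properties.

*Choosing the factor.* At step $\ell$, consider the classes in $V_\ell$ whose components in the factors $i_1,\dots,i_{\ell-1}$ vanish. They form a space of dimension at least $\Delta-\beta(\ell-1)\ge\Delta/2$. Let $J$ be the set of factors in which some such class has a nonzero component. Then $|J|\ge\Delta/(2\beta)$.

Put $f=e^{-h_{\ell-1}/2}$. By property 1 and (1), almost everywhere,
$$
\sum_i\|\nabla_if\|^2\le\frac{\alpha^2\varepsilon^2}{w^4}f^2=\frac{\alpha^2\Delta}{R(w)}f^2.
$$
Hence some $i_\ell\in J$ satisfies
$$
R(w)\int\|\nabla_{i_\ell}f\|^2d\mu\le2\beta\alpha^2\int f^2d\mu. \tag{3}
$$

*Choosing the sphere.* Take a class $v_\ell$ in the space above with a nonzero component in factor $i_\ell$. Take $\gamma\in\Gamma$ that detects this component. Apply Lemma 1 to the conditional law of $x_{i_\ell}$, and integrate over the other factors. By (3), the gradient term is at most half of the left side. So there is a $\theta$ such that, with $\gamma_\ell=g_\theta\circ\gamma$,
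$$
\int e^{-h_{\ell-1}}d\mu\le2C_1\int e^{-h_\ell}d\mu. \tag{4}
$$

*The product of spheres meets $S$.* Fix $x\in M$. Define $\Psi_x:(S^j)^m\to M$ by placing $\gamma_\ell(u_\ell)$ in factor $i_\ell$ and keeping the other factors of $x$. Let $\omega_\ell$ be the degree-$j$ generator from the $\ell$-th sphere. By construction,
$$
\Psi_x^*v_\ell=\sum_{p\ge\ell}a_{\ell p}\,\omega_p,\qquad a_{\ell\ell}\ne0.
$$
Since $\omega_p^2=0$, multiplying from $\ell=m$ downwards gives
$$
\Psi_x^*(v_1\cdots v_m)=\Big(\prod_\ell a_{\ell\ell}\Big)\omega_1\cdots\omega_m\ne0.
$$
The product $v_1\cdots v_m$ vanishes on $M\setminus S$, so the image of $\Psi_x$ meets $S$. Consequently $h_m(x)=\alpha\varepsilon^2/w^2=\alpha N$ for every $x$. Iterating (4),
$$
\mu\{\operatorname{dist}(\cdot,S)>\varepsilon\}\le\int e^{-h_0}d\mu\le(2C_1)^me^{-\alpha N}.\qquad ∎
$$

### C.2 Proof of Theorem 1: the attack

Put $P_a=\Pi\circ G\circ E_a|_M$, and define the open sets
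$$
U_{a,i}=\{y\in M:\|G(E_a(y))_i-y_i\|<\tau\}.
$$
Let $S$ be the closed set of points that, for every $a$, lie outside at least $s$ of the sets $U_{a,1},\dots,U_{a,k}$. At a point $y\in S$, every candidate is at distance at least $\tau\sqrt s$ from $\Pi(y)=y$. Hence $\operatorname{err}_\varepsilon(x)\ge\tau\sqrt s$ whenever $\operatorname{dist}(x,S)\le\varepsilon$. It remains to check the hypothesis of Theorem 2 with $m=O(rs)$.

Define $\psi_{a,i}:M\to X\times X$ by $\psi_{a,i}(y)=(y_i,P_a(y)_i)$. If $v\in H^j(M)$ lies in $\ker P_a^*$ and has components $v^{(i)}$, then
$$
v=v-P_a^*v=\sum_i\psi_{a,i}^*\big(v^{(i)}\times1-1\times v^{(i)}\big). \tag{5}
$$
Say that the $i$-th summand has *type* $(a,i)$. We need two observations.

- A summand of type $(a,i)$ vanishes on $U_{a,i}$. On that set, the segment from $y_i$ to $G(E_a(y))_i$ lies in the tube of $X$. Its projection is a homotopy between the two components of $\psi_{a,i}$.
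- A product of more than $2d_X$ summands of one type is zero. It is pulled back from $X\times X$, and its degree exceeds $\dim(X\times X)$.

Put $m=2d_Xrs$, and let $V_1,\dots,V_m$ list each of the $r$ kernels $2d_Xs$ times. Expand any product $v_1\cdots v_m$ using (5). By the second observation, each nonzero monomial involves at least $s$ distinct indices $i$ for every $a$. The corresponding sets $U_{a,i}$ cover $M\setminus S$, by the definition of $S$. By the first observation and (F2), the monomial vanishes on $M\setminus S$. Theorem 2 now gives the attack bound. ∎

### C.3 Turning maps into defenses

The next two lemmas are used for both upper bounds.

**Lemma 2.** Let $G$ be faithful. For $1\le a\le r$, let $e_a:M\to Z$ be continuous and let $P_a:M\to M$ be homotopic to $\Pi\circ G\circ e_a$. Then there are a padding $G'$ of $G$ and searches $E_a$ with $G'\circ E_a=P_a\circ\Pi$.

*Proof.* Define
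$$
E_a(\hat x)=\big(e_a(\Pi\hat x),\,\Pi\hat x,\,a\big)\in Z\times\mathbb R^n\times\mathbb R.
$$
The sets $E_a(M)$ are disjoint compact copies of $M$. On their union, the map $(z,u)\mapsto\Pi(G(z))$ is homotopic to the map $E_a(y)\mapsto P_a(y)$. Extend this homotopy by (F3), and let $G'$ be its endpoint. ∎

**Lemma 3.** If a compact set $Q\subset M$ is covered by $r$ liftable sets, then some padding and $r$ searches have $\Pi(\hat x)$ among their candidates whenever $\Pi(\hat x)\in Q$.

*Proof.* Write $Q=\bigcup_aQ_a$, with $Q_a$ compact and contained in the $a$-th liftable set. Let $e_a$ witness that this set is liftable. By (F3), $\Pi\circ G\circ e_a$ is homotopic to a map $P_a$ that fixes $Q_a$ pointwise. Apply Lemma 2. ∎

We will also use the following inequality, which holds because $\Pi(\hat x)$ is a nearest point:
$$
x\in M,\quad \hat x\in T,\quad\|\hat x-x\|\le\varepsilon\quad\Longrightarrow\quad\|\Pi(\hat x)-x\|\le2\varepsilon. \tag{6}
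$$

### C.4 Proof of Theorem 1: the defense

We first construct a random categorical set for a block of factors. If the input misses that set, we halve the block and try again on each half. The number of failed attempts then controls the number of searches.

Balls in this subsection are closed Euclidean balls intersected with the relevant power of $X$.

**Lemma 4.** For every $b\ge1$ and $0<w\le1$, there is a random categorical set $W\subset X^b$ such that, for all $x\in X^b$ and $t>0$,
$$
\Pr[\operatorname{Ball}(x,t)\not\subset W]\le C_2\Big(\frac{t^2}{w^2}+\frac{bw^2}{R(w)}\Big).
$$

*Proof.* Taking $C_2\ge1$, we need only consider $t\le w$. Write $R=R(w)$. Let $D=D_j\subset X$ be the dual complex from (F4). Since $X$ is $(j-1)$-connected, the inclusion of $X^{(j-1)}$ is null-homotopic. Hence $X\setminus D$ is categorical.

*One factor.* Define
$$
\chi(u)=\frac1R\int_0^{\min(u,1)}\max(v,w)^{1-j}dv,\qquad
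\phi_\theta(x)=\chi\big(\operatorname{dist}(g_\theta(x),D)\big).
$$
Then $0\le\phi_\theta\le1$, and $\{\phi_\theta>0\}$ is categorical by (F1).

Fix $x\in X$ and put $\xi=\operatorname{dist}(g_\theta(x),D)$. Facts (F4) and (F5) give $\Pr[\xi\le u]\le Cu^j$. By concavity, $\chi(u)\ge\min(u,1)$. It follows that
$$
\mathbb E\,\phi_\theta(x)^2\ge c. \tag{7}
$$
The maps $g_\theta$ are uniformly Lipschitz. So, for $\|y-x\|\le w$,
$$
|\phi_\theta(y)-\phi_\theta(x)|\le\Lambda\|y-x\|,\qquad \Lambda=\frac CR\max(\xi,w)^{1-j}.
$$
Moreover,
$$
\mathbb E\Lambda^2\le\frac C{R^2}\Big(1+\int_w^1u^{1-2j}\Pr[\xi\le u]\,du\Big)\le\frac CR. \tag{8}
$$

*A product of factors.* Take independent $\theta_1,\dots,\theta_b$ and put
$$
\Phi(y)=\prod_{i=1}^b\phi_{\theta_i}(y_i)^2.
$$
Fix $x\in X^b$. Write $\phi_i$ and $\Lambda_i$ for the quantities above at $x_i$. For $y\in A=\operatorname{Ball}(x,t)$, put $t_i=\|y_i-x_i\|$. Then
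$$
(\phi_i^2-\Lambda_i^2w^2)_+\Big(1-\frac{t_i^2}{w^2}\Big)
\le\phi_{\theta_i}(y_i)^2
\le(\phi_i^2+\Lambda_i^2w^2)\Big(1+\frac{t_i^2}{w^2}\Big).
$$
The right inequality is Cauchy–Schwarz. The left one is trivial unless $\phi_i>\Lambda_iw$. In that case it follows from the identity
$$
(\phi_i-\Lambda_it_i)^2-(\phi_i^2-\Lambda_i^2w^2)(1-t_i^2/w^2)=(\phi_it_i/w-\Lambda_iw)^2.
$$
Multiply over $i$ and use $\sum_it_i^2\le t^2$. Put $m_i=\mathbb E\phi_i^2$ and $\zeta=Cw^2/R$. Independence, (7) and (8) give
$$
\frac{\mathbb E\min_A\Phi}{\mathbb E\max_A\Phi}
\ge\Big(1-\frac{t^2}{w^2}\Big)e^{-t^2/w^2}\prod_i\frac{(m_i-\zeta)_+}{m_i+\zeta}
\ge1-\frac{2t^2}{w^2}-\frac{Cbw^2}R. \tag{9}
$$

*Correlated sampling.* Take independent copies $\Phi_1,\Phi_2,\dots$ of $\Phi$ and independent uniform thresholds $u_1,u_2,\dots\in(0,1)$. Define
$$
W=\bigcup_{p\ge1}\Big(\{\Phi_p>u_p\}\cap\bigcap_{p'<p}\{\Phi_{p'}<u_{p'}\}\Big).
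$$
The sets in this union are open and disjoint, and the $p$-th lies in the categorical set $\{\Phi_p>0\}$. Hence $W$ is categorical.

Almost surely there is a first $p$ with $u_p\le\max_A\Phi_p$. If this $p$ also satisfies $u_p<\min_A\Phi_p$, then $A\subset W$. The probability of this event is the ratio in (9). ∎

**Lemma 5.** Let $Y=X^{k'}$, $\Delta=\beta k'$ and $N=N(\varepsilon,\Delta)$. For every integer $m\ge1$, there is a random open set $\Omega\subset Y$ that is always covered by $m$ categorical sets and satisfies, for every $x\in Y$,
$$
\Pr[\operatorname{Ball}(x,2\varepsilon)\not\subset\Omega]\le\min\{CN,\exp(CN-cm)\}.
$$

*Proof.* **Step 1: the tree.** Split $\{1,\dots,k'\}$ into two nearly equal blocks, and continue until all blocks are singletons. The blocks at depth $\ell$ are disjoint. Each has size at most $2k'/2^\ell$.

Fix $\eta\in(0,1/2)$ with $3C_2\eta\le1/16$. Take $w$ from (1), and let $\ell_0\ge0$ be least with $2^{\ell_0}\ge N/\eta$. Put
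$$
w_\ell=\min\{1,\ 2^{(\ell-\ell_0)_+/(j+1)}w\}.
$$
The definition of $R$ gives $R(\lambda w)\ge\lambda^{1-j}R(w)$ for $1\le\lambda\le1/w$. Thus a block of size $b$ at depth $\ell\ge\ell_0$ satisfies
$$
\frac{bw_\ell^2}{R(w_\ell)}\le\frac{2k'}{2^\ell}\,2^{\ell-\ell_0}\frac N\Delta\le2\eta. \tag{10}
$$
Since $R(1)=1$, this also shows that $w_\ell<1$ at every such depth that occurs.

For each block $v$, independently draw $W_v\subset X^v$ from Lemma 4, using the scale $w_\ell$ of its depth. Below each singleton, attach a chain of $d_X+1$ extra nodes that carry the same factor. Assign to these nodes the members of a fixed categorical cover of $X$.

For $y\in Y$, write $y_v$ for the factors of $y$ at node $v$. Say that $v$ *fails at $y$* if $y_u\notin W_u$ for $u=v$ and for every ancestor $u$ of $v$. Failure is a closed condition, and the last node of a chain never fails. Let
$$
\Omega=\{y:\text{fewer than }m\text{ nodes fail at }y\}.
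$$
This set is open.

**Step 2: the cover.** For each set $F$ of nodes that occurs as a failure set, let $Y_F$ be the set of points whose failure set is exactly $F$. Consider the nodes outside $F$ whose proper ancestors all lie in $F$. Since no leaf fails, their blocks partition the factors. The product $W_F$ of their sets $W_v$ is categorical and contains $Y_F$.

Every node of $F$ fails on the closure of $Y_F$. So if $F\ne F'$ and $|F|=|F'|$, that closure misses $Y_{F'}$. Consequently the open set
$$
O_F=\{y\in W_F:\operatorname{dist}(y,Y_F)<\operatorname{dist}(y,Y_{F'})\text{ for all }F'\ne F\text{ with }|F'|=|F|\}
$$
contains $Y_F$. The sets $O_F$ with a given value of $|F|$ are disjoint, so their union is categorical. The values $|F|=0,\dots,m-1$ give the required cover.

**Step 3: the probability.** Fix $x$. Call a block $v$ of depth $\ell\ge\ell_0$ in the original binary tree *unlucky* if
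$$
\operatorname{Ball}(x_v,\sqrt\eta\,w_\ell)\not\subset W_v.
$$
These events are independent. By Lemma 4 and (10), each has probability at most $1/16$.

Let $\|y-x\|\le2\varepsilon$. A block that fails at $y$ and is not unlucky either has depth less than $\ell_0$, or satisfies $\|y_v-x_v\|>\sqrt\eta\,w_\ell$. Blocks of equal depth are disjoint. So the number of such blocks is at most
$$
H:=\frac{2N}\eta+\sum_{i\ge0}\frac{4\varepsilon^2}{\eta w^2}\,4^{-i/(j+1)}\le CN.
$$

If some $y$ in the ball lies outside $\Omega$, then at least $q=\lceil m/(d_X+1)\rceil$ blocks of the binary tree fail at $y$. The failed blocks form a subtree containing the root. Hence some rooted subtree with exactly $q$ nodes contains at least $q-H$ unlucky blocks.

There are at most $4^q$ such subtrees, and each has $2^q$ subsets. The probability of this event is therefore at most
$$
8^q\,16^{-(q-H)}=16^H2^{-q}\le\exp(CN-cm).
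$$
The event also requires the root to fail somewhere in the ball. The root uses the scale $w$, so Lemma 4 and (1) bound its probability by $5C_2N$. ∎

**Lemma 6.** Suppose a compact set $Q\subset Y=X^{k'}$ is covered by $s$ categorical sets. Then there is a null-homotopic map $P:Y\to Y$ such that, for every $y\in Q$, the points $P(y)$ and $y$ differ in at most $s-1$ factors.

*Proof.* Take a partition of unity $\rho_1,\dots,\rho_s$ on $Q$ subordinate to the cover. Choose disjoint nonempty open intervals $I_1,\dots,I_{k'}\subset(0,1/s)$. Define the compact sets
$$
Q_i=\{y\in Q:\rho_p(y)\notin I_i\text{ for every }p\}.
$$
At each $y$, some $\rho_p(y)$ is at least $1/s$. Each of the other $s-1$ values lies in at most one interval. So $y$ misses at most $s-1$ of the sets $Q_i$.

On $Q_i$, the least $p$ with $\rho_p(y)\ge\sup I_i$ is well defined and locally constant. Thus $Q_i$ is a finite disjoint union of closed pieces, each inside a categorical set. Its inclusion into $Y$ is therefore null-homotopic. By (F3), the map $y\mapsto y_i$ on $Q_i$ extends to a null-homotopic map $Y\to X$. Take these extensions as the factors of $P$. ∎

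*Proof of the defense bound.* Write $M=Y\times X^{k-k'}$, and apply Lemma 5 with $m=rs$. Let $p>0$ be the probability bound in that lemma.

By Fubini's theorem, we can fix $\Omega$ so that, outside a set of $\mu$-measure at most $p$, the ball of radius $2\varepsilon$ around the $Y$-component of $x$ lies in $\Omega$. By inner regularity, this holds on a compact set $A\subset M$ with $\mu(A)\ge1-2p$. Let $Q\subset\Omega$ be the union of these balls over $x\in A$. It is compact.

Divide the $rs$ categorical sets into $r$ groups of size $s$. Write $Q$ as a union of $r$ compact sets, each covered by one group. Lemma 6 gives null-homotopic maps $P_1,\dots,P_r:Y\to Y$. At each point of $Q$, one of them changes at most $s-1$ factors.

Fix $y_0\in Y$. Let $G:X^{k-k'}\to M$ be $G(z)=(y_0,z)$, and let each $e_a$ be the projection $M\to X^{k-k'}$. Then $P_a\times\mathrm{id}$ is homotopic to $G\circ e_a$. Lemma 2 gives a generator on $X^{k-k'}\times\mathbb R^{n+1}$ and searches whose candidates are $(P_a\times\mathrm{id})(\Pi\hat x)$. Each search has deficit $\beta k'$. By (6),
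$$
\operatorname{err}_\varepsilon(x)\le\operatorname{diam}(X)\sqrt{s-1}\qquad\text{for all }x\in A.\qquad ∎
$$

### C.5 Proof of Theorem 3

Every categorical set is liftable, using a constant map $e$. Hence $\sigma\ge1$ by (F1).

*Lower bound.* Put $U_a=\{y\in M:\|G(E_a(y))-y\|<\tau\}$. Projecting straight segments shows that $U_a$ is liftable. Let $S=M\setminus\bigcup_aU_a$, and let $S_\varepsilon$ be its closed $\varepsilon$-neighborhood in $M$. On $S_\varepsilon$ we have $\operatorname{err}_\varepsilon\ge\tau$.

Take the deformations $g_\theta$ of $M$ from (F5), with a common Lipschitz constant $L$. By (F1), the sets $g_\theta^{-1}(U_a)$ are liftable. They cannot cover $M^{(\sigma)}$, so $g_\theta(M^{(\sigma)})$ meets $S$ for every $\theta$.

Choose an $\varepsilon/L$-net of $M^{(\sigma)}$ with at most $C\varepsilon^{-\sigma}$ points. For every $\theta$, some net point is mapped into $S_\varepsilon$. A union bound and (F5) give
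$$
1\le C\varepsilon^{-\sigma}\operatorname{vol}(S_\varepsilon)\le CB\varepsilon^{-\sigma}\mu(S_\varepsilon).
$$

*Upper bound.* The skeleton $M^{(\sigma-1)}$ is covered by $r$ liftable sets. By (F4) and (F1), so is $M\setminus D_\sigma$. Apply Lemma 3 to
$$
Q=\{y\in M:\operatorname{dist}(y,D_\sigma)\ge\varepsilon\}.
$$
By (6), the error vanishes at every point at distance at least $3\varepsilon$ from $D_\sigma$. The remaining points have measure at most $C\varepsilon^\sigma$, by (F4).

If $\sigma=\infty$, apply Lemma 3 with $Q=M$. ∎

### C.6 Proof of Theorem 4

Fix $x\in M$. Let $D$ be the open disc of radius $\varepsilon$, centered at $x$, in the affine normal space to $M$. Let $\Sigma$ be its boundary sphere. Since $\varepsilon<\tau$, every point of $\Sigma$ projects to $x$ and has distance exactly $\varepsilon$ from $M$. We must show that $G(Z)$ meets $\Sigma$.

Suppose it does not. The straight-line homotopy from the inclusion of $M$ to $G\circ e$ stays at distance less than $\varepsilon$ from $M$, so it avoids $\Sigma$. The map $e$ is null-homotopic in $Z$, so $G\circ e$ is null-homotopic in $G(Z)$. Hence the inclusion of $M$ is null-homotopic in $\mathbb R^n\setminus\Sigma$.

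The disc $D$ is a properly embedded submanifold of $\mathbb R^n\setminus\Sigma$, of dimension complementary to that of $M$. It meets $M$ only at $x$, and it does so transversally. Their mod 2 intersection number is therefore $1$. This number is a homotopy invariant, and it is $0$ for a constant map. This is a contradiction. ∎

## Appendix D. Further discussion

**Continuity and random seeds.** Continuity of the searches is essential in Theorems 1 and 3. An exact global minimizer, which may be discontinuous in the latent space, implements the ideal INC for any generator whose range is $M$. The attacks in these theorems may depend on the searches, and hence on their seeds. Corollary 3 removes this dependence at the price of a Lipschitz assumption.

**Scope.** The bounds that are uniform in the dimension are proved for product manifolds. Theorem 3 applies to every closed manifold, but its constants depend on the manifold. Both the attacks and the defenses are existence results. The defenses use knowledge of $M$ and show that the lower bounds are sharp. We do not claim that training finds them, or that the adversarial inputs can be computed efficiently.
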